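# Sampling the Unbiased Softmax Policy Without Knowing Its Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

When the estimated advantage $A$ of one action over another is $\mathcal N(\mu,\sigma^2)$, a softmax value update is unbiased at inverse-temperature $\beta=2|\mu|/\sigma^2$. This quantity is unknown to the learner, and no nonnegative estimate of it keeps the update unbiased. We show that an action can nevertheless be drawn *exactly* from this softmax policy, using finitely many independent copies of the estimate and knowing neither $\mu$ nor $\sigma$. The expected number of copies is $O(1+\sigma/|\mu|)$, the square root of the number needed to tell which action is better. We also find the optimal leading constant: near a tie the cost is $C_*|A|/|\mu|$, where $C_*=2.2559\ldots$ is the square of the inflection point of Dawson's integral. The sampled action yields an exactly Gaussian value target, so the unbiased Bellman update can be iterated.

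## 1 Introduction

Q-learning [1] updates each value estimate toward a maximum of other noisy estimates, and therefore overestimates [2]. Soft updates can offset this bias if their temperature is chosen well [3]. For two actions with estimated advantage $A\sim\mathcal N(\mu,\sigma^2)$, Fox [4] proved that the softmax expectation is unbiased at $\beta=2|\mu|/\sigma^2$.

Two obstacles separate this formula from an unbiased algorithm, and both are noted in [4]. The formula involves the true action gap, and the updated estimate is no longer Gaussian. The EQL algorithm [4] estimates $\beta$ from an ensemble and appeals to the central limit theorem. Its successor UQL [5] fits a temperature to an ensemble for any number of actions, and treats the remaining bias with a tuned correction factor. With a fixed number of samples, the larger of two normal means has no unbiased estimator at all [6, 7]. Randomized multilevel estimators avoid this obstruction by using a random sample size [8, 9], but they return a reweighted difference of sample maxima, which provides neither an action nor a Gaussian estimate.

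In this work, we ask whether an agent must know $\beta$ in order to act at inverse-temperature $\beta$. It need not. We construct a sampler whose output has exactly the prescribed softmax distribution, for all $\mu$ and $\sigma$ (Theorem 6). We then prove that its cost near a tie is optimal up to an arbitrarily small loss in the leading constant, even among procedures that are told $\sigma$ (Theorem 8). Sampling the action also removes the second obstacle, since it gives an exactly Gaussian target (Proposition 3 and Corollary 7).

The construction starts from the observation that $2\mu/\sigma^2$ is the exponent in the gambler's ruin formula for a Gaussian random walk [10]. This gives access to the softmax policy at the *signed* inverse-temperature. Removing the sign is a Bernoulli factory problem [11], that of turning a coin of bias $p$ into one of bias $\max(p,1-p)$. General results give such factories and relate their running-time tails to smoothness [12, 13]. For Lipschitz functions the tail bound is $O(n^{-1/2})$, which does not bound the mean, while the information lower bound of [14] equals 1 for this function. To our knowledge, both the exact sampler and the sharp constant at such a corner are new.

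## 2 Preliminaries

Fix a state with actions $a\in\{0,1\}$ and a random value estimate $Q=(Q(0),Q(1))$, such that
$$A=Q(0)-Q(1)\sim\mathcal N(\mu,\sigma^2),\qquad \sigma>0.$$
Put $\theta=\mu/\sigma^2$ and $\beta=2|\theta|$. The *unbiased policy* of [4] selects $a$ with probability proportional to $\exp(\beta Q(a))$. We encode an action by a sign $Y$, with $Y=1$ for the action of larger $Q$. The unbiased policy is then
$$\mathbb E[Y\mid Q]=\tanh(|\theta||A|).\tag{1}$$

We model an ensemble as a stream of independent *copies* of $Q$. A procedure requests copies one at a time and may use its own randomness. Its cost $N$ is the number of copies requested.

**Definition 1** (Exact sampler). *A procedure is an exact sampler if, for every $\mu$, $\sigma$ and given value of $Q$, it halts almost surely and returns an action distributed according to the unbiased policy.*

For $d>0$, a *$d$-coin* is a random sign with mean $\tanh(\theta d)$. A real random variable $X$ is *balanced* if its law is $e^{\theta x}$ times a symmetric measure. Equivalently, given $|X|>0$, its sign is an $|X|$-coin. The advantage $A$ is balanced.

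The optimal constant comes from the even function
$$g(z)=z\int_0^z e^{t^2/2}\,dt-e^{z^2/2},$$
which satisfies $g''(z)=e^{z^2/2}$, $g(0)=-1$ and $g'(0)=0$. Its primitive
$$G(z)=\int_0^z g=\frac{z^2-1}{2}\int_0^z e^{t^2/2}\,dt-\frac z2e^{z^2/2}$$
is strictly convex on $z>0$, starts with negative slope, and tends to infinity. It therefore has a unique positive zero $z_*$, and $z_*>1$. We define
$$C_*=z_*^2/2 .$$
Since $(e^{-z^2/2}g)'=-2e^{-z^2/2}G$, the function $e^{-z^2/2}g(z)$ is largest at $\pm z_*$. Substituting $G(z_*)=0$ gives
$$-1\le e^{-z^2/2}g(z)\le \frac1{z_*^2-1},\tag{2}$$
with equality on the right at $z_*$. The point $z_*/\sqrt2=1.50197\ldots$ is the positive inflection point of Dawson's integral $e^{-x^2}\int_0^xe^{t^2}dt$, so $C_*=2.2559\ldots$. No proof below uses these numerical values.

## 3 Why Sample the Policy

One might hope to remove the bias by estimating $\beta$ more carefully, perhaps from an ensemble of adaptive size. At any nonnegative inverse-temperature, however, both the softmax expectation and the log-partition target with uniform prior are at least the midpoint $M=(Q(0)+Q(1))/2$. This already rules out unbiasedness, by an argument of the kind used for nonnegative estimators in [15].

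**Proposition 2.** *Fix $\sigma$. No target $\hat V\ge M$, computed from $Q$ and an almost surely finite number of copies, is unbiased for $\max_a\mathbb E[Q(a)]$ for all laws of $Q$ with $\mu\ne0$.*

*Proof.* Take $Q=(A,0)$. Unbiasedness means $\mathbb E_\mu[\hat V-M]=|\mu|/2$. The likelihood ratio of $Q$ and its first $n$ copies, relative to $\mu=0$, tends to 1 as $\mu\to0$. Fatou's lemma gives $\mathbb E_0[\hat V-M;\,N\le n]=0$. By absolute continuity, $\hat V=M$ almost surely on $\{N\le n\}$ under every $\mu$. Letting $n\to\infty$ gives a contradiction. □

A sampled action is not subject to this restriction. It also has a property that is lost in the softmax expectation. The first claim below is an instance of Nishimori's identity [16].

**Proposition 3.** *If $\hat a$ is drawn from the unbiased policy, then*
$$Z=Q(\hat a)-Q(1-\hat a)\sim\mathcal N(|\mu|,\sigma^2).$$
*If moreover $Q$ is jointly Gaussian, and $M'$ is the midpoint of a fresh copy, then*
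$$\hat V=M'+\tfrac12Z\sim\mathcal N\Big(\max_a\mathbb E[Q(a)],\ \tfrac12\operatorname{Var}Q(0)+\tfrac12\operatorname{Var}Q(1)\Big).\tag{3}$$

*Proof.* We have $|Z|=|A|$, whose law is the same under $\mu$ and $|\mu|$. By (1), the sign of $Z$ given $|Z|$ has mean $\tanh(|\theta||Z|)$, as it does under $\mathcal N(|\mu|,\sigma^2)$. This proves the first claim. Thus $\hat V$ is a sum of independent Gaussians. Its mean is $\mathbb E M+|\mu|/2$ and its variance is $\operatorname{Var}M+\sigma^2/4$, and these are the values in (3). □

## 4 Exact Sampling

### 4.1 Coins at the signed temperature

We first generate $b$-coins without knowing $\mu$ or $\sigma$. For $\mu\neq0$ and $b\ge0$, let
$$w(b)=\frac{b\tanh(\theta b)}{\mu}\le\min\Big(\frac{b^2}{\sigma^2},\frac b{|\mu|}\Big).$$
This is the mean exit time from $(-b,b)$ of a Brownian motion with drift $\mu$ and variance rate $\sigma^2$, whose exit side is a $b$-coin. A walk made of observed advantages overshoots the boundary, and we need to correct for this exactly.

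**Lemma 4.** *There is a procedure that, given $b>0$, halts almost surely and returns a $b$-coin. For $\mu\ne0$ its expected cost is at most $c_1w(b)+c_2$, where we may take:*

*(i) $c_1=112$ and $c_2=28$, for all $\mu$ and $\sigma$;*

*(ii) any $c_1>1$, with $c_2$ depending only on $c_1$, when $|\mu|\le\sigma$.*

*Proof.* **A slow coin.** Given $d>0$, draw three advantages. Let $T$ be their sum and $D$ the sum of their squared deviations from their average. Draw a fair sign $\xi$, and return it if
$$D>\tfrac43\,d\,(d-\xi T).$$
Otherwise repeat. This is a Bernoulli race [17] between the events that a Brownian bridge crosses $d$ and that it crosses $-d$.

The variable $D$ is independent of $T$ and exponential with mean $2\sigma^2$. Given $\xi$, the density of $\xi T$ is proportional to $\exp(\xi\theta t-t^2/(6\sigma^2))$, with a normalizer that does not depend on $\xi$. At $t=d+y$ the acceptance probability is $\min(1,e^{2dy/(3\sigma^2)})$. Hence
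$$\mathbb P(\text{accept}\mid\xi)\ \propto\ e^{\xi\theta d}\int_{-\infty}^\infty e^{\xi\theta y}\,e^{-(d+|y|)^2/(6\sigma^2)}\,dy .$$
The integral is the same for both signs, so the output is a $d$-coin. A round accepts whenever $\xi T>d$, so the expected cost is at most $6/\mathbb P(|T|\ge d)$.

**The walk.** Start at $S_0=0$. While $|S_n|<b$, put $d_n=b-|S_n|$ and draw an advantage $X$. If $|X|<d_n$, take the step $X$. Otherwise take the step $d_n\xi$, where $\xi$ is a fresh slow $d_n$-coin. The walk stays in $[-b,b]$. At each step its probability of reaching $\pm b$ is bounded below, so it does so in finite expected time. We freeze it there and return its sign.

From position $s$, the step has law $e^{\theta y}\nu_{|s|}(dy)$ with $\nu_{|s|}$ symmetric. By induction every $S_n$ is balanced, so the returned sign is a $b$-coin.

**Cost.** Put $u(d)=\mathbb P(|X|\ge d)$ and $v(d)=\mathbb E[w(\min(|X|,d))]$. A step has conditional mean $\mu v(d_n)$, and the final position has mean $\mu w(b)$.

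Given $|S_n|>0$, a slow coin points toward the nearer boundary with probability
$$\tfrac12\big(1+\tanh(\theta|S_n|)\tanh(\theta d_n)\big)\ge\tfrac12,$$
and at $S_n=0$ it always ends the walk. Summing over the steps taken, these two observations give
$$\mathbb E\sum_n v(d_n)=w(b),\qquad \mathbb E\sum_n u(d_n)\le2.\tag{4}$$
The expected cost of a step at distance $d$ is at most
$$c(d)=1+6u(d)/\mathbb P(|T|\ge d)\le7,$$
because $|T|$ stochastically dominates $|X|$.

For (i), let $d_0=\max(|\mu|,\sigma/2)$, so that $u(d_0)\ge1/2$. The inequality $\tanh y\ge\min(y,1)/2$ gives $w(d_0)\ge1/8$. Thus $u(d)\ge1/2$ for $d\le d_0$, and $v(d)\ge1/16$ for $d\ge d_0$. It follows that $c\le112v+14u$, and (4) applies.

For (ii), note that $\mathbb E[w(|X|)]=\mathbb E X/\mu=1$, so
$$0\le1-v(d)\le\mathbb E[X^2/\sigma^2;\,|X|\ge d].$$
As $d/\sigma\to\infty$, both $v(d)$ and $c(d)$ tend to 1 uniformly in $|\mu|\le\sigma$. For $c(d)$ this holds because $T$ has three times the variance of $X$. So $c(d)\le c_1v(d)$ for large $d/\sigma$. On the remaining range $u(d)$ is bounded below. Hence $c\le c_1v+\frac12c_2u$ for a suitable $c_2$, and (4) applies again. □

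### 4.2 Removing the sign

We next turn coins of mean $m$ into a coin of mean $|m|$. We use the envelope method of [12, 18], with envelopes chosen to meet the lower bound of Section 5.

**Lemma 5.** *There is a procedure that reads $\tau$ independent signs of unknown mean $m$, halts almost surely, and returns a sign of mean $|m|$. The function $C(m)=|m|\,\mathbb E\tau$ is bounded on $m\ne0$, and tends to $C_*$ as $m\to0$.*

*Proof.* Let $k$ be the number of positive signs among the first $n$, and let $z=(2k-n)/\sqrt n$. For $f$ on $\{0,\dots,n-1\}$, define
$$Jf(k)=\tfrac kn f(k-1)+\tfrac{n-k}n f(k),\qquad 0\le k\le n .$$
This is the conditional mean of $f$ at time $n-1$ given the count $k$ at time $n$, whatever $m$ is. Terms with coefficient zero are omitted throughout.

**An auxiliary sequence.** By the equality case of (2),
$$\kappa:=z_*/g(z_*)=z_*(z_*^2-1)e^{-z_*^2/2}<(3/e)^{3/2}<\sqrt{\pi/2}.$$
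Hence $\lambda:=\kappa\sqrt{2/\pi}<1$. Put $e_i=4^i/\big(2i\binom{2i}i\big)$, so that $e_1=1$ and $e_{i+1}=\frac{2i}{2i+1}e_i$.

For $n\ge1$, define $W_n$ by the symmetry $W_n(k)=W_n(n-k)$, the central value $W_n(\lceil n/2\rceil)=-\lambda e_{\lceil n/2\rceil}$, and the second differences
$$W_n(k+1)-2W_n(k)+W_n(k-1)=\Delta_n(k):=\frac{\lambda2^n}{k(n-k)\binom nk},\qquad 0<k<n .$$

We claim that $W_n\ge JW_{n-1}$ for $n\ge2$. The second difference of $JW_{n-1}$ at $k$ is
$$\tfrac{k-1}{n}\Delta_{n-1}(k-1)+\tfrac{n-1-k}{n}\Delta_{n-1}(k).$$
Each term that is present equals $\Delta_n(k)/2$. So $W_n-JW_{n-1}$ is convex and symmetric. It vanishes at the center, because $JW_{2i-1}(i)=-\lambda e_i$ and, using $\Delta_{2i}(i)=2\lambda e_i/i$,
$$JW_{2i}(i)=-\lambda e_i+\frac{i}{2i+1}\cdot\frac{\lambda e_i}{i}=-\lambda e_{i+1}.$$
The claim follows.

**Envelopes.** Let $U_0=1$ and $L_0=-1$. For $n\ge1$, let
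$$U_n(k)=|2k-n|/n,\qquad L_n=\min(U_n,W_n).$$
We have $U_n\le JU_{n-1}$, with equality unless $2k=n$.

We also have $L_n\ge JL_{n-1}$. For $n=1$ this says $\lambda\le1$. For $n\ge2$ we have $JL_{n-1}\le JW_{n-1}\le W_n$, which suffices when $2k=n$, since $W_n$ is negative there. When $2k\ne n$ we have in addition $JL_{n-1}\le JU_{n-1}=U_n$.

**The procedure.** Put $R_n=(U_n-L_n)/2$. After reading the $n$-th sign, return $+1$, return $-1$, or continue, with respective probabilities
$$\frac{L_n-JL_{n-1}}{2JR_{n-1}},\qquad \frac{JU_{n-1}-U_n}{2JR_{n-1}},\qquad\frac{R_n}{JR_{n-1}},$$
all evaluated at $k$. These are nonnegative and sum to 1. By induction on $n$, states with $JR_{n-1}(k)=0$ are never reached, and
$$\mathbb P(\tau>n\mid k)=R_n(k),\qquad \mathbb P(\tau\le n,\ \text{output }-1\mid k)=\tfrac12(1-U_n(k)).\tag{5}$$

**Correctness.** The central value of $\sqrt nW_n$ tends to $-\kappa$ by Stirling's formula. Since $\binom nk\le2^n/\sqrt n$, we have $\Delta_n\ge4\lambda n^{-3/2}$. Summing twice from the center gives $\sqrt nW_n\ge\lambda z^2/2-O(1)$. Therefore, for an absolute constant $B$,
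$$R_n\le Bn^{-1/2}\,\mathbf 1\{|z|\le B\}.\tag{6}$$
By (5), the procedure halts almost surely, and its output has mean $\lim_n\mathbb EU_n=|m|$.

**Cost.** The local limit theorem gives $\Delta_n(k)\sim4\kappa n^{-3/2}e^{z^2/2}$ uniformly for bounded $z$. The grid of $z$ has spacing $2/\sqrt n$, so summing twice shows that $\sqrt nW_n-\kappa g(z)\to0$ uniformly for bounded $z$. With (6), this gives $\sqrt nR_n-\rho(z)\to0$ uniformly, where
$$\rho(z)=\tfrac12\big(|z|-\kappa g(z)\big)^+ .$$
The function $z-\kappa g(z)$ is concave, positive at 0, and zero at $z_*$. Hence
$$\int_{\mathbb R}\rho=z_*^2/2-\kappa G(z_*)=C_*.$$

By (5),
$$C(m)=|m|+\int_0^\infty|m|^{-1}\,\mathbb E R_{\lceil t/m^2\rceil}\,dt .$$
By (6) and Hoeffding's inequality, the integrand is at most $Bt^{-1/2}\exp\big(-\frac12((\sqrt t-B)^+)^2\big)$. This is integrable, so $C$ is bounded. As $m\to0$, the central limit theorem shows that the integrand tends to $t^{-1/2}\mathbb E\rho(\zeta+\sqrt t)$, with $\zeta$ standard normal. By dominated convergence and the symmetry of $\rho$,
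$$C(m)\to2\int_0^\infty\mathbb E\rho(\zeta+y)\,dy=\int_{\mathbb R}\rho=C_*.\qquad\square$$

### 4.3 The sampler

Applying Lemma 5 to $|A|$-coins already samples (1) exactly. To approach the optimal constant we first pass to larger coins, for which the overhead $c_2$ of Lemma 4 is negligible.

The sampler has one parameter $K>0$. Let $x=|A|$. If $x=0$, it returns a uniform action. Otherwise it proceeds as follows, using fresh copies for every coin.

1. Draw four advantages, and let $\hat\sigma^2$ be the sum of their squared deviations from their average. Let $j\ge0$ be the least integer such that $b=2^jx\ge K\hat\sigma$.
2. For $i=0,\dots,j-1$, generate two $2^ix$-coins by Lemma 4. If they disagree, stop and return a uniform action.
3. Run Lemma 5 on $b$-coins generated by Lemma 4, and return the action encoded by its output.

**Theorem 6.** *For every $K$, this procedure is an exact sampler, and $\mathbb EN=O_K(1+\sigma/|\mu|)$ for all $\mu\ne0$ and all $\sigma$. For every $\varepsilon>0$ there is a $K$ such that, for every $\sigma$ and every value of $Q$,*
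$$\limsup_{\mu\to0}|\mu|\,\mathbb E[N\mid Q]\le(C_*+\varepsilon)|A|,\qquad \limsup_{\mu\to0}|\mu|\,\mathbb EN\le(C_*+\varepsilon)\sqrt{2/\pi}\,\sigma .$$

*Proof.* Every step halts almost surely. If $\mu=0$, the action is uniform, as required.

Let $\mu\ne0$, and condition on $Q$ and $\hat\sigma$. Put $t=\tanh(|\theta|x)$ and $m=\tanh(\theta b)$. Two $d$-coins agree with probability
$$\frac{1+\tanh^2(\theta d)}2=\frac{\tanh(\theta d)}{\tanh(2\theta d)}.$$
The product telescopes, so step 3 is reached with probability $t/|m|$. Its output has mean $|m|$. Thus $\mathbb EY=t$, which is (1).

Since $w(d/2)\le w(d)/2$, step 2 has expected cost at most $2c_1w(b)+2c_2j$. By Wald's identity, step 3 contributes at most
$$\frac{t}{|m|}\cdot\frac{C(m)}{|m|}\big(c_1w(b)+c_2\big).$$
From $t\le\min(|m|,|\theta|x)$ and $m^{-2}\le1+(\theta b)^{-2}$, we obtain
$$\frac{t\,w(b)}{m^2}=\frac{tb}{|\mu||m|}\le w(b)+\frac x{|\mu|},\qquad \frac t{m^2}\le1+\frac{x}{|\mu|}\frac{\sigma^2}{b^2}.$$
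Therefore
$$\mathbb E[N\mid Q,\hat\sigma]\le C(m)\Big(c_1+\frac{c_2\sigma^2}{K^2\hat\sigma^2}\Big)\frac{x}{|\mu|}+O\big(1+j+w(b)\big),\tag{7}$$
where the implied constant depends only on $c_1$ and $c_2$.

The ratio $\hat\sigma^2/\sigma^2$ is $\chi^2_3$ and independent of $Q$, so $\mathbb E[\sigma^2/\hat\sigma^2]=1$. We also have
$$b\le x+2K\hat\sigma,\qquad j\le1+\log_2^+(K\hat\sigma/x),\qquad w(b)\le\min(b^2/\sigma^2,\,b/|\mu|).$$
The density of $x/\sigma$ is at most 1, and $\mathbb Ex^2=\mu^2+\sigma^2$. Hence the last term of (7) has expectation $O_K(1)$. Lemma 4(i) now gives the uniform bound.

As $\mu\to0$, the last term of (7) also has bounded expectation for fixed $Q$. Moreover, $C(m)$ is bounded and tends to $C_*$. Dominated convergence bounds the first limit superior by $C_*(c_1+c_2/K^2)|A|$. Writing $A=\mu+\sigma\zeta$ gives the same bound for the second, with $\sigma\mathbb E|\zeta|=\sigma\sqrt{2/\pi}$ in place of $|A|$. By Lemma 4(ii), we may take $c_1$ close to 1 and then $K$ large. □

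If $\sigma$ is known, the $\varepsilon$ can be removed. Interpolate the partial sums of the advantages by Brownian bridges. The successive moves of the resulting Brownian motion by $\pm x$ are independent $x$-coins, each with mean duration $w(x)$. Applying Lemma 5 to them gives
$$\mathbb E[N\mid Q]\le1+C(\tanh(\theta x))\,x/|\mu| .$$

### 4.4 Unbiased Bellman updates

The target (3) can now be computed without an oracle. Since it is Gaussian, it can serve as the input of another update. For example, a knockout tournament of such targets gives an exactly Gaussian, unbiased estimate of the largest of any finite number of normal means.

The same holds across time steps. Consider a finite Markov decision process with binary actions, discount $\gamma<1$, and Gaussian rewards of unknown means and unknown positive variances. As in Corollary 3 of [4], the update takes an expectation over the next state, so the transitions $p$ must be known or deterministic. Start from independent nondegenerate Gaussian entries $Q_0(s,a)$, and fix learning rates $\alpha_t\in(0,1]$. Define
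$$Q_{t+1}(s,a)=(1-\alpha_t)Q_t(s,a)+\alpha_t\Big(r(s,a)+\gamma\sum_{s'}p(s'|s,a)\hat V_t(s')\Big).\tag{8}$$
Here $\hat V_t(s')$ is the target (3) for $Q_t(s',\cdot)$, computed with the sampler. Every random term is drawn independently, and copies of $Q_t$ are generated recursively by the same rule.

**Corollary 7.** *A draw of $Q_t$ halts almost surely and is exactly Gaussian. Its mean $\bar Q_t$ satisfies*
$$\bar Q_{t+1}=(1-\alpha_t)\bar Q_t+\alpha_t\mathcal B[\bar Q_t],$$
*where $\mathcal B$ is the Bellman optimality operator. Consequently,*
$$\|\bar Q_t-Q^*\|_\infty\le\|\bar Q_0-Q^*\|_\infty\prod_{i<t}\big(1-(1-\gamma)\alpha_i\big),$$
*and an unbiased $Q_0$ stays unbiased at every iteration.*

*Proof.* Suppose that $Q_t$ can be drawn in finite time and has independent nondegenerate Gaussian entries. By Theorem 6, each $\hat V_t(s')$ uses finitely many such draws. By Proposition 3, it is Gaussian with mean $\max_{a'}\bar Q_t(s',a')$. So (8) is a nondegenerate sum of independent Gaussians with the stated mean. The bound follows because $\mathcal B$ is a $\gamma$-contraction with fixed point $Q^*$. □

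In an episodic problem of horizon $H$, take $\alpha_t=1$ and give terminal states the target 0. Then $Q_H$ is exactly Gaussian with mean $Q^*$, whatever the mean of the initialization and even when actions are tied.

## 5 Optimality

The lower bound uses only the corner of (1) at $\mu=0$.

**Theorem 8.** *Fix $\sigma$, which the procedure may know. Suppose that a procedure reads $N$ independent $\mathcal N(\mu,\sigma^2)$ samples, halts almost surely for every $\mu$, and returns a sign $Y$. Suppose that $F(\mu)=\mathbb E_\mu Y$ is even, and that $F(\mu)=\eta|\mu|/\sigma^2+O(\mu^2)$ with $\eta>0$. Then:*

*(a) $\frac12(\mathbb E_\mu N+\mathbb E_{-\mu}N)\ge\sigma^2F(\mu)/\mu^2$ for every $\mu\neq0$, and $\mathbb E_0N=\infty$;*

*(b) $\limsup_{\mu\to0}|\mu|\,\mathbb E_\mu N\ge C_*\eta$.*

*Proof.* By scaling, take $\sigma=1$. Let $S$ be the sum of the samples read. For $\mu\ge0$, let $\bar{\mathbb P}_\mu=(\mathbb P_\mu+\mathbb P_{-\mu})/2$. On the completed run, its likelihood ratio relative to $\mathbb P_0$ is
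$$\ell_\mu=\cosh(\mu S)\,e^{-\mu^2N/2}.$$
The event $\{N>t\}$ is determined after $\lfloor t\rfloor$ samples, when the likelihood ratio is at least $e^{-\mu^2t/2}$. Hence
$$e^{-\mu^2t/2}\,\mathbb P_0(N>t)\le\bar{\mathbb P}_\mu(N>t).\tag{9}$$

(a) Since $F(0)=0$ and $\mathbb E_0\ell_\mu=1$,
$$F(\mu)=\mathbb E_0[Y(\ell_\mu-1)]\le2\mathbb E_0(1-\ell_\mu)^+\le2\mathbb E_0\big[1-e^{-\mu^2N/2}\big]=\mu^2\int_0^\infty e^{-\mu^2t/2}\,\mathbb P_0(N>t)\,dt .$$
By (9), the right side is at most $\mu^2\bar{\mathbb E}_\mu N$. It is also at most $\mu^2\mathbb E_0N$, and letting $\mu\to0$ gives $\mathbb E_0N=\infty$.

(b) Suppose that $\bar{\mathbb E}_\mu N\le c/\mu$ for $0<\mu\le4\delta$. It suffices to show that $c\ge C_*\eta$. We compare the corner with the cost, run by run, after integrating over $\mu$. With $z=S/\sqrt N$,
$$\int_0^\infty\frac{\ell_\mu-1}{\mu^2}\,d\mu=\sqrt{\frac{\pi N}2}\,g(z),\qquad\int_0^\infty N\ell_\mu\,d\mu=\sqrt{\frac{\pi N}2}\,e^{z^2/2}.\tag{10}$$
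The second identity is a Gaussian integral. For the first, scale to $N=1$. Both sides are even in $z$, they agree at $z=0$ by integration by parts, and their second derivatives agree by the second identity. When $N=0$, both integrals vanish.

For $0<\epsilon<\delta/4$, let $\Omega=\{N\le\epsilon^{-2},\ |S|\le\delta N\}$, and define
$$f_\pm(\mu)=\mathbb E_0[\ell_\mu-1;\ Y=\pm1,\ \Omega],\qquad I_\pm=\int_0^\infty\mathbb E_0[N\ell_\mu;\ Y=\pm1,\ \Omega]\,d\mu .$$
The pair $(S,N)$ is bounded on $\Omega$, so Fubini's theorem applies. Then (10) and (2) give
$$I_+\ge(z_*^2-1)\int_0^\infty\frac{f_+(\mu)}{\mu^2}\,d\mu,\qquad I_-\ge-\int_0^\infty\frac{f_-(\mu)}{\mu^2}\,d\mu .\tag{11}$$
We estimate both sides as $\epsilon\to0$. The implied constants below do not depend on $\epsilon$ or $\mu$.

**The cost.** For $0\le\mu\le\epsilon$, we have $\ell_\mu\le e^{1/2}\ell_\epsilon$ on $\Omega$, so
$$\mathbb E_0[N\ell_\mu;\,\Omega]\le e^{1/2}c/\epsilon .\tag{12}$$
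For $\epsilon\le\mu\le4\delta$, the same expectation is at most $c/\mu$. For $\mu\ge4\delta$, we have $N\ell_\mu\le Ne^{-\mu^2N/4}\le4/\mu^2$ on $\Omega$. Integrating over the three ranges,
$$I_++I_-\le c\log(1/\epsilon)+O(1).\tag{13}$$

**The corner.** Without the restriction to $\Omega$, the function $f_\pm$ would equal $\pm F/2$. First let $\epsilon\le\mu\le\delta/4$. Markov's inequality, together with (9) at $\epsilon$, gives
$$\mathbb E_0\big[|\ell_\mu-1|;\,N>\epsilon^{-2}\big]\le c\epsilon^2/\mu+e^{1/2}c\epsilon=O(\epsilon).$$
On $\{|S|>\delta N\}$ we have $\ell_\delta\ge\frac12e^{\delta|S|/2}$, and so
$$|\ell_\mu-1|\le\tfrac12\mu^2\big(S^2e^{\delta|S|/4}+|S|/\delta\big)=O(\mu^2\ell_\delta).$$
Since $\mathbb E_0\ell_\delta=1$, it follows that
$$f_\pm(\mu)=\pm\tfrac12\eta\mu+O(\mu^2+\epsilon),\qquad\epsilon\le\mu\le\delta/4 .\tag{14}$$

Next let $\mu\le\epsilon$. On $\Omega$, the convexity of $y\mapsto\cosh\sqrt y$ and the bound $e^{\epsilon^2N/2}-1\le\epsilon^2N$ give
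$$-\tfrac12\mu^2N\le\ell_\mu-1\le\frac{\mu^2}{\epsilon^2}\big(\cosh(\epsilon S)-1\big)\le\frac{\mu^2}{\epsilon^2}\big(\ell_\epsilon-1+\epsilon^2N\ell_\epsilon\big).$$
Taking expectations on $\{Y=\pm1\}\cap\Omega$, and using (12) and (14), we get $f_\pm(\mu)=O(\mu^2/\epsilon)$.

Finally, $|f_\pm|\le1$ everywhere, since it is a difference of two probabilities. Combining the three ranges,
$$\int_0^\infty\frac{f_\pm(\mu)}{\mu^2}\,d\mu=\pm\frac\eta2\log(1/\epsilon)+O(1).$$
By (11), $I_++I_-\ge\frac12z_*^2\,\eta\log(1/\epsilon)-O(1)$. Comparing with (13) yields $c\ge C_*\eta$. □

**Corollary 9.** *Fix $\sigma$ and a value of $Q$ with $A\neq0$, and let the copies have the form $(A',0)$ with $A'\sim\mathcal N(\mu,\sigma^2)$. Then*
$$\inf_{\text{exact samplers}}\ \limsup_{\mu\to0}|\mu|\,\mathbb E[N\mid Q]=C_*|A| .$$
*Likewise, over all procedures that turn $\mathcal N(\mu,\sigma^2)$ samples into one $\mathcal N(|\mu|,\sigma^2)$ sample,*
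$$\inf\ \limsup_{\mu\to0}|\mu|\,\mathbb EN=C_*\sqrt{2/\pi}\,\sigma\approx1.80\,\sigma .$$
*Both statements hold whether or not $\sigma$ is known.*

*Proof.* The upper bounds are Theorem 6 and Proposition 3. For the first lower bound, apply Theorem 8 to (1), with $\eta=|A|$. For the second, apply it to the sign of the output, with $\eta=\sigma\sqrt{2/\pi}$. □

The sharp constant concerns the limit superior. Theorem 8(a) shows in addition that no choice of gaps improves the order: averaged over the two signs of $\mu$, every exact sampler costs at least $(1-o(1))|A|/|\mu|$ at *every* small gap.

## 6 Conclusion

We showed that the unbiased softmax policy can be followed exactly by an agent that never learns its temperature. Identifying the better action with fixed confidence takes order $\sigma^2/\mu^2$ copies. A draw with exactly the distribution of the better action's estimated advantage takes about $1.80\,\sigma/|\mu|$ copies on average near a tie, and this constant cannot be improved.

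The optimality results concern a single update. The recursion (8) is exact, but it generates independent copies at every level, and the resulting cost bound grows exponentially with the number of iterations. It also averages over the next state. If a stochastic next state is sampled instead, one update from a Gaussian estimate still introduces no bias, but its result is a Gaussian mixture. Whether exactness can be kept with sampled transitions and a reused ensemble remains open.
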